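\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=18mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\dd}{\delta}
\newcommand{\nn}{\nabla}
\newcommand{\e}{\mathrm e}
\renewcommand{\d}{\mathrm d}
\newcommand{\tO}{\widetilde O}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\allowdisplaybreaks

\title[Optimal long-time rates of modified EM schemes]
{Optimal long-time rates of modified EM schemes for non-dissipative Langevin SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how accurately an Euler--Maruyama (EM) scheme with step size $\dd$ can sample the invariant measure of a Langevin SDE when its drift may be modified at will. The potential satisfies a Lyapunov condition, and its gradient is locally $\alpha$-H\"older with polynomially growing constants. No convexity is assumed.
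For the overdamped SDE and $\alpha\in(0,1)$, we give an explicit modification, with two gradient evaluations per step, whose long-time $L^1$-Wasserstein error is $O(\dd^{1+\alpha/2})$. Bao, Hao and Ren obtained the exponent $\alpha/2$, and an example shows that no modification can exceed $1+\alpha/2$.
For the underdamped SDE and $\alpha\in(0,1]$, we keep the Euler update of the position, modify the force, and measure errors at grid times. The least long-time error in phase space has exact order $\dd/\sqrt{\log(1/\dd)}$ in the $L^1$-Wasserstein distance, and exact order $\dd$ in the quasi-Wasserstein distance with quadratic weight. No scheme attains both, and we determine the trade-off. For the position alone, the sharp worst-case rate is $(\dd^3/\log(1/\dd))^{1+\alpha/2}$, which means order $9/2$ for Lipschitz gradients. The forces attaining these underdamped rates are built from integrals of the Gibbs density and are not cheap to evaluate.
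\end{abstract}

\maketitle

\section{Background and main results}

Taming and truncation replace the drift $b$ in the EM scheme by an approximation $b^{(\dd)}$, and leave the Brownian increment alone. Bao, Hao and Ren \cite{BHR} treated such \emph{modified EM schemes} as one class, and bounded their long-time error by reflection coupling under a Lyapunov condition. For super-linear drifts with an $\alpha$-H\"older part, their tamed and truncated schemes approach the invariant measure with $L^1$-Wasserstein error $O(\dd^{\alpha/2})$; see \cite[Corollary 1.7]{BHR}. For the EM scheme of the underdamped Langevin SDE with a Lipschitz force they obtained $O(\dd^{1/2})$, both in that distance and in a multiplicative quasi-Wasserstein distance; see \cite[Theorem 1.10]{BHR}.

Faster rates are known under other hypotheses. For smooth potentials, Abdulle, Vilmart and Zygalakis \cite{AVZ} showed that modifying the drift raises the order of accuracy for the invariant measure; see also \cite{LV}. The high order algorithms of \cite{SZ,NZ} reach the Wasserstein order $1+\alpha/2$ when the \emph{third} derivatives of the potential are locally $\alpha$-H\"older. Chen, Chewi, Lu and Zhang \cite{CCLZ} recently proved the order $3/2$ for Heun's method and strongly convex potentials with Lipschitz gradient, together with a matching lower bound for that method. For bounded $\alpha$-H\"older drifts and a finite horizon, the EM scheme has every strong order below $(1+\alpha)/2$; see \cite{BDG}.

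In the underdamped case, it has long been known that a scheme can sample positions more accurately than velocities \cite{LM}. Non-convex potentials with Lipschitz gradient are treated in \cite{SW}, and a second order method for strongly convex potentials with Lipschitz gradient is analysed in \cite{CCLZ}. Super-linear forces, which are left open in \cite[Remark 1.9]{BHR}, are handled under strong convexity in \cite{JLS,LyM}, and by a modification of the potential in \cite{CCHT}.

These works analyse particular methods. The framework of \cite{BHR}, in which $b^{(\dd)}$ is a free parameter, suggests another question: what is the least long-time error over \emph{all} modified drifts, when one assumes only a Lyapunov condition and a H\"older or Lipschitz force? We answer it for Langevin SDEs, up to a logarithm in the non-degenerate case and including the logarithms in the degenerate case.

Throughout, $U:\R^d\to[0,\infty)$ is a $C^1$-function. We use the following conditions, in which $\alpha\in(0,1]$, $\ell\ge0$ and $\lambda,L>0$ are constants and $x,x'\in\R^d$ are arbitrary:
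\begin{enumerate}
\item[$({\bf U}_1)$] $|\nn U(x)-\nn U(x')|\le L(1+|x|+|x'|)^{\ell}|x-x'|^\alpha$;
\item[$({\bf U}_2)$] $x\cdot\nn U(x)\ge\lambda|x|^2-L$;
\item[$({\bf U}_3)$] $x\cdot\nn U(x)\ge\lambda(|x|^2+U(x))-L$.
\end{enumerate}
Let $\pi$ be the probability density proportional to $\e^{-2U}$, and let $\gamma_h$ be the density of $N(0,hI_d)$. Densities are identified with measures. We write $\mathscr L_X$ for the law of $X$, $\W_1$ for the $L^1$-Wasserstein distance, and $\jb x=(1+|x|^2)^{1/2}$.

Fix a smooth, radial, radially non-increasing function $\chi:\R^d\to[0,1]$ which equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Super-linear growth will be controlled by the truncated potential
\begin{equation}\label{cut}
\bar U(x):=\chi(x/R)U(x)+(1-\chi(x/R))R^{\ell+1}|x|^2,\qquad R:=\log(1/\dd).
\end{equation}
Our examples have the form
\begin{equation}\label{ex}
U(x)=\frac12|x|^2+\sum_{k\ge1}a_k2^{-k}\big(1-\cos(2^kx_1)\big),\qquad a_k\ge0 .
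\end{equation}
For $\alpha\in(0,1)$, let $U_\alpha$ be given by $a_k=2^{-\alpha k}$. Its gradient is $x$ plus a bounded $\alpha$-H\"older Weierstrass function. So $U_\alpha$ satisfies $({\bf U}_1)$--$({\bf U}_3)$, and $-\nn U_\alpha$ satisfies the hypotheses of \cite[Corollary 1.7]{BHR}.

\subsection{Optimal order: non-degenerate case}
The SDE $\d X_t=-\nn U(X_t)\,\d t+\d W_t$ has the invariant measure $\pi$. Here $(W_t)_{t\ge0}$ is a $d$-dimensional $(\mathscr F_t)$-Brownian motion. Consider the schemes
\begin{equation}\label{S1}
\d X^{(\dd)}_t=B_n\,\d t+\d W_t,\qquad n\dd\le t<(n+1)\dd,\qquad \mathscr L_{X_0^{(\dd)}}=\mu,
\end{equation}
where $B_n$ is any $\mathscr F_{n\dd}$-measurable random vector. The class in \cite[(1.2)]{BHR} corresponds to $B_n=b^{(\dd)}(X^{(\dd)}_{n\dd})$.

Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors, independent of $(X_0^{(\dd)},W)$, with $\xi_n$ being $\mathscr F_{n\dd}$-measurable. With $\bar b:=-\nn\bar U$, put
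\begin{equation}\label{B}
B(x,\xi):=\frac32\,\bar b(x)-\frac12\,\bar b\big(x+\dd\bar b(x)+\sqrt\dd\,\xi\big),\qquad b^{(\dd)}(x):=\E B(x,\xi_0).
\end{equation}

\begin{theorem}\label{T1}
Assume $({\bf U}_1)$ and $({\bf U}_2)$ with $\alpha\in(0,1)$. In \eqref{S1}, take either $B_n=B(X^{(\dd)}_{n\dd},\xi_n)$ for all $n$, or $B_n=b^{(\dd)}(X^{(\dd)}_{n\dd})$ for all $n$. There are $C,\lambda_0,\dd_0>0$ such that for all $\dd\in(0,\dd_0]$, all initial laws $\mu$ and all $t\ge0$,
\begin{equation*}
\W_1\big(\mathscr L_{X^{(\dd)}_t},\pi\big)\le C\e^{-\lambda_0t}\mu(\jb\cdot^2)+C\dd^{1+\frac\alpha2}.
\end{equation*}
\end{theorem}

No other choice of the drift gives a larger exponent.

\begin{theorem}\label{T2}
Let $\alpha\in(0,1)$ and $U=U_\alpha$. There are $c,\dd_0>0$ such that for all $\dd\in(0,\dd_0]$, every scheme \eqref{S1}, every initial law and all $n\ge1$,
\begin{equation*}
\W_1\big(\mathscr L_{X^{(\dd)}_{n\dd}},\pi\big)\ge c\Big(\frac{\dd}{\log(1/\dd)}\Big)^{1+\frac\alpha2}.
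\end{equation*}
\end{theorem}

\begin{remark}
(i) Every gradient drift covered by \cite[Corollary 1.7]{BHR} satisfies $({\bf U}_1)$ and $({\bf U}_2)$. For this class, a better choice of $b^{(\dd)}$ thus raises the exponent $\alpha/2$ by exactly one. Theorem \ref{T1} gives the order of \cite{SZ,NZ}, in $\W_1$, with two derivatives fewer. Its proof uses the gradient structure, and we claim nothing for non-gradient drifts.

(ii) For smooth $U$, the drift $b^{(\dd)}$ is a derivative-free version of $b-\frac\dd2\big((b\cdot\nn)b+\frac12\Delta b\big)$, the second order modification of \cite{AVZ}. The new point is that the correction still works when $b$ has no derivative. This rests on the two identities in Lemma \ref{Lquad}. The use of a Poisson equation to estimate the bias is classical; see \cite{MST}, and \cite{CCLZ} for a discrete version.
\end{remark}

\subsection{Optimal rates: degenerate case}
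The underdamped Langevin SDE
\[
\d X_t=Y_t\,\d t,\qquad \d Y_t=-(\nn U(X_t)+Y_t)\,\d t+\d W_t
\]
has the invariant density $\pi_\infty(x,y)=\pi(x)\gamma(y)$, where $\gamma:=\gamma_{1/2}$. The counterpart of \eqref{S1} is
\begin{equation}\label{S2}
X_{n+1}=X_n+\dd Y_n,\qquad Y_{n+1}=Y_n+\dd F_n+W_{(n+1)\dd}-W_{n\dd},\qquad \mathscr L_{(X_0,Y_0)}=\mu,
\end{equation}
where $F_n$ is any $\mathscr F_{n\dd}$-measurable random vector. The sampler of \cite[Theorem 1.10]{BHR} is the case $F_n=-\nn U(X_n)-Y_n$. Taming or truncating its force also gives a scheme \eqref{S2}.

Let $\mathcal W_\rho$ be the optimal transport cost for
\[
\rho(z,z'):=(1\wedge|z-z'|)(1+|z|^2+|z'|^2).
\]
Up to a constant added to $U$, the hypothesis of \cite[Theorem 1.10]{BHR} is $({\bf U}_1)$ and $({\bf U}_3)$ with $\alpha=1$ and $\ell=0$. The quasi-Wasserstein distance in that theorem is equivalent to $\mathcal W_\rho$. We study the three errors
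\[
\mathcal E_1(n):=\W_1(\mathscr L_{(X_n,Y_n)},\pi_\infty),\qquad
\mathcal E_\rho(n):=\mathcal W_\rho(\mathscr L_{(X_n,Y_n)},\pi_\infty),\qquad
\mathcal E_X(n):=\W_1(\mathscr L_{X_n},\pi),
\]
and write $\mathcal E_1,\mathcal E_\rho,\mathcal E_X$ for their upper limits as $n\to\infty$. Set
\[
r_\alpha(\dd):=\Big(\frac{\dd^3}{\log(1/\dd)}\Big)^{1+\frac\alpha2}.
\]

\begin{theorem}\label{T3}
The following bounds hold for every scheme \eqref{S2} and every initial law. The constants $c,\dd_0>0$ depend only on $U$.
\begin{enumerate}
\item[\rm(i)] For every $U$ satisfying $({\bf U}_1)$ and $({\bf U}_3)$, and all $\dd\in(0,\dd_0]$,
\[
\mathcal E_1\ge\frac{c\,\dd}{\sqrt{\log(1/\dd)}},\qquad \mathcal E_\rho\ge c\,\dd,\qquad \mathcal E_1\mathcal E_\rho\ge c\,\dd^2 .
\]
\item[\rm(ii)] If $\alpha\in(0,1)$ and $U=U_\alpha$, then $\mathcal E_X(n)\ge c\,r_\alpha(\dd)$ for all $\dd\in(0,\dd_0]$ and $n\ge2$.
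\item[\rm(iii)] Let $\varepsilon(\dd)\to0$ as $\dd\to0$. There are a potential satisfying $({\bf U}_1)$ and $({\bf U}_3)$ with $\alpha=1$, $\ell=0$, and a sequence $\dd_j\to0$, both independent of the scheme, such that $\mathcal E_X(n)\ge\varepsilon(\dd)r_1(\dd)$ for $\dd=\dd_j$ and all $n\ge2$.
\end{enumerate}
\end{theorem}

All these bounds are attained by forces which converge locally uniformly to the true one.

\begin{theorem}\label{T4}
Assume $({\bf U}_1)$ and $({\bf U}_3)$ with $\alpha\in(0,1]$. There are $C,\lambda_0,\dd_0>0$ with the following property. For all $\dd\in(0,\dd_0]$ and $1\le K\le(\frac\alpha8\log(1/\dd))^{1/2}$, there is a Borel map $F^{(\dd)}:\R^{2d}\to\R^d$ satisfying
\begin{equation}\label{cons}
\big|F^{(\dd)}(x,y)+\nn\bar U(x+\dd y)+y\big|\le\dd^{\alpha/5},\qquad x,y\in\R^d,
\end{equation}
such that the scheme \eqref{S2} with $F_n=F^{(\dd)}(X_n,Y_n)$ obeys, for all $\mu$ and $n\ge0$,
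\[
\mathcal E_1(n)\le\tau_n+C\dd/K,\qquad
\mathcal E_\rho(n)\le\tau_n+C\dd K,\qquad
\mathcal E_X(n)\le\tau_n+Cr_\alpha(\dd),
\]
where $\tau_n:=C\e^{-\lambda_0n\dd}\mu(\jb\cdot^{\ell+3})$.
\end{theorem}

\begin{remark}
(i) In the setting of \cite[Theorem 1.10]{BHR}, the bound $\dd^{1/2}$ on the distance to $\pi_\infty$ can therefore be lowered, by modifying the force, to $\dd$ for $\mathcal W_\rho$ and to $\dd/\sqrt{\log(1/\dd)}$ for $\W_1$, and no further. Gaining a factor $K$ in $\W_1$ costs a factor $K$ in $\mathcal W_\rho$. Along this whole trade-off, the position can be sampled with error $O(\dd^{9/2}/\log^{3/2}(1/\dd))$. The double-well potential of \cite[Remark 1.9]{BHR} is covered as well.

(ii) The two obstructions have different sources. The noise reaches the position after two steps, with variance $\dd^3$, and erases the higher frequencies of $\pi$. In phase space, stationarity under $x\mapsto x+\dd y$ forces a correlation of size $\dd$ between position and velocity. Particles of speed $K$ can carry this correlation with a displacement of only $\dd/K$, and the Gaussian tail of $\gamma$ limits $K$.

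(iii) Theorem \ref{T4} establishes sharpness; its force involves convolutions of $\pi$ and monotone rearrangements. The lower bounds concern the classes \eqref{S1} and \eqref{S2} only. They do not apply to Metropolis corrections, to post-processing, or to schemes which use the current Brownian increment inside the drift. All constants may depend on $d$, and this dependence is not tracked.
\end{remark}

Section \ref{sec2} begins with three lemmas needed in both cases, and then proves Theorems \ref{T1} and \ref{T2}. Section \ref{sec3} proves Theorem \ref{T3} and then Theorem \ref{T4}. For the latter we first prescribe the stationary law, and afterwards find a force which preserves it.

\section{Proofs of Theorem \ref{T1} and Theorem \ref{T2}}\label{sec2}

From now on $\dd$ is small, and $({\bf U}_1)$ and $({\bf U}_2)$ are in force. The positive constants $c,C,m$ may change from line to line. They do not depend on $\dd$, $K$, $\mu$ or the test function. We write $\tO(a)$ for a quantity bounded in absolute value by $CR^ma$.

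For a signed measure $\sigma$, let $\|\sigma\|_V:=\int V\,\d|\sigma|$ and $\|\sigma\|_*:=\|\sigma\|_{\jb\cdot^2}$. We call $\sigma$, which depends on $\dd$, \emph{negligible} if $\|\sigma\|_*=O(\dd^j)$ for every $j$. Since $|z-z'|\le\rho(z,z')$, the maximal coupling gives
\begin{equation}\label{comp}
\W_1(\mu,\mu')\le\mathcal W_\rho(\mu,\mu')\le\|\mu-\mu'\|_* .
\end{equation}
Let $\bar\pi$ be the probability density proportional to $\e^{-2\bar U}$.

\begin{lemma}\label{Lcut}
The potential $\bar U$ satisfies $({\bf U}_1)$ and $({\bf U}_2)$, and also $({\bf U}_3)$ if $U$ does, with the same $\alpha$ and with other constants independent of $\dd$. Moreover, $c|x|^2-C\le\bar U(x)\le C\jb x^{\ell+3}$, the difference $\bar\pi-\pi$ is negligible, and
\begin{equation}\label{glob}
|\nn\bar U(x)-\nn\bar U(x')|=\tO\big(|x-x'|^\alpha+|x-x'|\big).
\end{equation}
\end{lemma}

\begin{proof}
By $({\bf U}_1)$ and $({\bf U}_2)$, we have $c|x|^2-C\le U(x)\le C\jb x^{\ell+2}$. This gives the bounds on $\bar U$. As $\bar U=U$ for $|x|\le R$, it also gives $\|\bar\pi-\pi\|_*\le C\e^{-cR^2}$.

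The field $\nn\bar U-2R^{\ell+1}x$ is supported in $\{|x|\le2R\}$ and has $\alpha$-H\"older norm $\tO(1)$, which proves \eqref{glob}. If $|x|\vee|x'|\ge R$, then \eqref{glob} implies $({\bf U}_1)$ for $\bar U$ with a larger $\ell$. Otherwise $\bar U=U$ near both points.

Finally, $U\le R^{\ell+1}|x|^2$ for $R\le|x|\le2R$. Hence the term of $x\cdot\nn\bar U$ which contains $\nn\chi$ is non-negative, and
\[
x\cdot\nn\bar U\ge\chi(x/R)\,x\cdot\nn U+(1-\chi(x/R))\big(|x|^2+R^{\ell+1}|x|^2\big).
\]
This yields $({\bf U}_2)$ and $({\bf U}_3)$.
\end{proof}

\begin{lemma}\label{Ljack}
Let $k$ be a Schwartz function with integral $1$ and with vanishing first and second moments. For every $1$-Lipschitz $f$,
\[
\Big|\int f\,(k*\pi-\pi)\Big|\le C\int|v|^{2+\alpha}|k(v)|\,\d v .
\]
The same holds for $\bar\pi$.
\end{lemma}

\begin{proof}
From $\nn\pi=-2\pi\nn U$ we get $\|\nn\pi(\cdot+v)-\nn\pi\|_{L^1}\le C|v|^\alpha$. The function $H(v):=\int f(x+v)\pi(x)\,\d x$ has the Hessian $-\int\nn f(x)\otimes\nn\pi(x-v)\,\d x$, which is therefore $\alpha$-H\"older with constant $C$. The integral to be estimated is $\int k(v)(H(v)-H(0))\,\d v$, and Taylor's formula finishes the proof.
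\end{proof}

The next lemma is Harris' theorem, made uniform in $\dd$. The contraction argument is that of \cite{HM}.

\begin{lemma}\label{Lharris}
Let $Q$ be the one-step kernel of \eqref{S1} or \eqref{S2}, where $B_n$ or $F_n$ equals $D(z,\xi_n)$ and $z$ is the current state. Suppose that, with constants independent of $\dd$,
\begin{enumerate}
\item[\rm(a)] for each $r$, the Borel function $D$ is bounded on $\{|z|\le r,\ |\xi|\le\dd^{-1/2}\}$;
\item[\rm(b)] $QV\le(1-c\dd)V+C\dd$ for some $V\ge1\vee c\jb z^2$, which may depend on $\dd$.
\end{enumerate}
Then $Q$ has an invariant probability measure $\pi^{(\dd)}$ with $\pi^{(\dd)}(V)\le C$. There is $\lambda_0>0$, independent of $\dd$, such that
\begin{equation}\label{harris}
\|\mu Q^n-\pi^{(\dd)}\|_V\le C\e^{-\lambda_0n\dd}\mu(V),\qquad
\|\Pi-\pi^{(\dd)}\|_V\le C\dd^{-1}\|\Pi Q-\Pi\|_V
\end{equation}
for every probability measure $\mu$ and every signed measure $\Pi$ with mass $1$ and $\|\Pi\|_V<\infty$.
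\end{lemma}

\begin{proof}
Let $n_0=\lceil1/\dd\rceil$ and $P=Q^{n_0}$. We claim that for each $r$ there is $\epsilon>0$, independent of $\dd$, such that
\begin{equation}\label{overlap}
P(z,E^c)+P(z',E)\ge\epsilon\qquad\text{for all }|z|,|z'|\le r\text{ and all Borel sets }E.
\end{equation}
Condition on $\xi_0,\dots,\xi_{n_0-1}$, on the event that all of them have norm at most $\dd^{-1/2}$. This event has probability at least $1/2$. One of the sets $E,E^c$, call it $E'$, contains half of the volume of the unit ball.

For the chain with $D=0$, the state at step $n_0$ is Gaussian with bounded mean, and its covariance has a non-degenerate limit as $\dd\to0$. So it lies in $E'$ with probability at least $2c_0$, where $c_0=c_0(r)>0$. Choose $r'=r'(r)$ such that this chain leaves the ball of radius $r'$ by step $n_0$ with probability at most $c_0$. The event of staying in that ball and ending in $E'$ then has probability at least $c_0$. By Girsanov's formula, with $D$ set to zero outside the ball, and the Cauchy--Schwarz inequality, the same event has probability at least $c_0^2\e^{-2D_*^2}$ for the true chain. Here $D_*$ is the bound in (a) for $r'$. This proves \eqref{overlap}.

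By (b), $PV\le aV+A$ with $a<1$ and $A$ independent of $\dd$. Write $\Sigma=V(z)+V(z')$. If $\Sigma\le4A/(1-a)$, then \eqref{overlap} applies for a fixed $r$. With $\kappa=\epsilon/(2A)$, the norm $\|P(z,\cdot)-P(z',\cdot)\|_{1+\kappa V}$ is then at most $2-\epsilon+\kappa a\Sigma$. For larger $\Sigma$ it is at most $2+\kappa\frac{1+a}2\Sigma$. In both cases it is at most $a'(2+\kappa\Sigma)$ with a fixed $a'<1$. Integrating over the positive and negative parts of a measure $\sigma$ of mass zero shows that $P$ contracts $\|\sigma\|_{1+\kappa V}$ by the factor $a'$. Hence $\|\sigma Q^n\|_V\le C\e^{-\lambda_0n\dd}\|\sigma\|_V$. All assertions follow; for the last one, sum $(\Pi Q-\Pi)Q^n$ over $n\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
By Lemma \ref{Lcut} and \eqref{comp}, it suffices to prove the theorem with $\bar\pi$ in place of $\pi$. \emph{In this subsection only, we write $b,\pi$ for $\bar b,\bar\pi$.} Thus $\nn\pi=2\pi b$. We treat both schemes together, by reading $B(x,\xi)$ as $b^{(\dd)}(x)$ for the second one. Lemma \ref{Lcut} gives, for some $q\ge1$,
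\begin{equation}\label{Bb}
\begin{gathered}
|B(x,\xi)-b(x)|\le C\dd^{\alpha/2}\jb x^m\jb\xi^m,\qquad
|B(x,\xi)-b(x)|=\tO\big(\dd^{\alpha/2}\jb x\jb\xi\big),\\
|B(x,\xi)|\le C\jb x^q\jb\xi,\qquad |B(x,\xi)|=\tO(\jb x\jb\xi).
\end{gathered}
\end{equation}
For $V=\jb x^2$ it follows that $QV=V+2\dd\,x\cdot b+d\dd+\tO(\dd^{1+\alpha/2}V)$. So Lemma \ref{Lharris} applies.

Write $H\in\mathcal C^\alpha$ if $|H(x)|\le C\jb x^m$ and $|H(x+v)-H(x)|\le C\jb x^m\jb v^m|v|^\alpha$. This class contains $b$ and is closed under products. Its members satisfy
\begin{equation}\label{heat}
|\nn^j(\gamma_t*H)(x)|\le Ct^{(\alpha-j)/2}\jb x^m,\qquad t\in(0,1],\quad j=1,2,3.
\end{equation}
Fix a $1$-Lipschitz $f$ with $f(0)=0$, and put
\[
f_0:=f-\pi^{(\dd)}(f),\qquad u:=\dd\sum_{n\ge0}Q^nf_0,\qquad w:=\gamma_\dd*u .
\]
By \eqref{harris}, $|u|+|w|\le C\jb x^2$. Also $u-Qu=\dd f_0$ and $Qu(x)=\E w(x+\dd B(x,\xi_0))$.

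\begin{lemma}\label{Lschauder}
Both $\nn w$ and $\nn^2w$ belong to $\mathcal C^\alpha$, uniformly in $\dd$ and $f$.
\end{lemma}

\begin{proof}
With $B=B(x,\xi_0)$, let
\[
h(x):=f_0(x)+\dd^{-1}(Qu-w)(x)=f_0(x)+\E\int_0^1B\cdot\nn w(x+s\dd B)\,\d s .
\]
Then $u=w+\dd h$. Convolving with $\gamma_\dd$ and iterating, we obtain
\begin{equation}\label{duh}
w=\gamma_{n\dd}*w+\dd\sum_{j=1}^n\gamma_{j\dd}*h,\qquad n\ge1.
\end{equation}
The definition of $w$ gives $|\nn w|\le C\dd^{-1/2}\jb x^2$, so $A:=\sup_x\jb x^{-q-2}|\nn w(x)|$ is finite. By \eqref{Bb}, $|h|\le C(1+A)\jb x^{2q+2}$. Therefore, for every $t\in(0,1]$,
\[
|\nn w(x)|\le Ct^{-1/2}\jb x^2+Ct^{1/2}(1+A)\jb x^{2q+2}.
\]
For $t\ge\dd$ this follows from \eqref{duh} with $n=\lfloor t/\dd\rfloor$, and for $t<\dd$ from the crude bound on $\nn w$. Taking $t=\epsilon^2\jb x^{-2q}$ gives $A\le C/\epsilon+C\epsilon(1+A)$. With a small fixed $\epsilon$ we get $A\le C$, and so $|h|\le C\jb x^m$.

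Now use \eqref{duh} with $n=\lfloor1/\dd\rfloor$, and bound the sums by integrals. For $|v|\le1$,
\[
|\nn w(x+v)-\nn w(x)|\le C\jb x^m\Big(|v|+\int_0^1t^{-1/2}\wedge(|v|t^{-1})\,\d t\Big)\le C\jb x^m|v|^\alpha .
\]
Hence $\nn w\in\mathcal C^\alpha$. By \eqref{Bb}, the function $h$ now differs from $f_0+b\cdot\nn w\in\mathcal C^\alpha$ by at most $C\dd^{\alpha/2}\jb x^m$. So \eqref{heat} holds for $H=h$ when $t\in[\dd,1]$. A last use of \eqref{duh} gives $|\nn^2w|\le C\jb x^m$ and, since $\alpha\in(0,1)$,
\[
|\nn^2w(x+v)-\nn^2w(x)|\le C\jb x^m\Big(|v|+\int_0^1t^{\frac{\alpha-2}2}\wedge\big(|v|t^{\frac{\alpha-3}2}\big)\,\d t\Big)\le C\jb x^m|v|^\alpha .\qedhere
\]
\end{proof}

Let $\beta$ be the signed measure with $\beta*H=\frac32H-\frac12\gamma_\dd*H$. Define a radial Schwartz function $k$ by its Fourier transform,
\begin{equation*}
\hat k(\theta)=\Big(\frac32-\frac12\e^{-s}\Big)\frac{s}{\e^s-1},\qquad s=\frac{\dd|\theta|^2}2 .
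\end{equation*}
Both $k$ and $\beta$ are even, have mass $1$, and are dilations by $\sqrt\dd$ of fixed measures. Since $\hat k=1+O(s^2)$, the second moments of $k$ vanish. The matrix of second moments of $\beta$ is $-\frac\dd2I_d$. The kernel $k$ is chosen so that
\begin{equation}\label{kid}
k-\gamma_\dd*k=-\frac\dd2\Delta\gamma_\dd*\beta .
\end{equation}
Set
\[
\varphi:=\nn w,\qquad b_\dd:=\gamma_\dd*b,\qquad S:=\int|b|^2\dv(\pi\varphi),\qquad T:=\int\pi\,b\cdot(\nn^2w)b .
\]

\begin{lemma}\label{Lquad}
We have
\begin{align*}
I_1&:=\int\varphi\cdot\big((k*\pi)(\beta*b)-\beta*(\pi b)\big)=-\frac\dd4S-\frac\dd2T+O(\dd^{1+\alpha/2}),\\
I_2&:=\int\pi\,\varphi\cdot(b\cdot\nn)b_\dd=-\frac12S+O(\dd^{\alpha/2}).
\end{align*}
\end{lemma}

\begin{proof}
All Taylor remainders below are controlled by $b,\varphi,\nn\varphi\in\mathcal C^\alpha$ and the Gaussian decay of $\pi$.

Because $b$ is a gradient, $\nn b_\dd$ is symmetric. Thus
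\[
I_2=\iint\big((\pi\varphi)(x)\cdot\nn\gamma_\dd(v)\big)\,b(x)\cdot b(x-v)\,\d v\,\d x .
\]
Averaging this with its image under the substitution $(x,v)\mapsto(x-v,-v)$ gives
\[
I_2=\frac12\iint\Big(\big((\pi\varphi)(x)-(\pi\varphi)(x-v)\big)\cdot\nn\gamma_\dd(v)\Big)\,b(x)\cdot b(x-v)\,\d v\,\d x .
\]
Replace the difference by $(v\cdot\nn)(\pi\varphi)(x)$, and $b(x-v)$ by $b(x)$. The error is at most $C\int|v|^{1+\alpha}\jb v^m|\nn\gamma_\dd|\le C\dd^{\alpha/2}$. Since $\int v\otimes\nn\gamma_\dd=-I_d$, the formula for $I_2$ follows.

For $I_1$, write $D_vH:=H(\cdot+v)-H$. A translation of the variable gives
\begin{equation}\label{I1}
I_1=\iint J(z-z',z')\,k(z)\,\d z\,\beta(\d z'),\qquad J(v,z'):=\int\varphi(x-z')\cdot b(x)\,D_v\pi(x)\,\d x .
\end{equation}
Let $r=|v|+|z'|$, and let $\simeq$ mean equality up to $Cr^{2+\alpha}(1+r)^m$. Expanding $\varphi$ and $\pi$ to first order yields
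\begin{equation}\label{J1}
J(v,z')\simeq J(v,0)-2\int\pi\,(b\cdot v)\,b\cdot(\nn^2w)z' .
\end{equation}
Another translation shows that
\[
J(v,0)+J(-v,0)=-\int D_v(\varphi\cdot b)\,D_v\pi=-\int\varphi\cdot D_vb\;D_v\pi-\int D_v\varphi\cdot b(\cdot+v)\;D_v\pi .
\]
The first integral on the right contains an exact derivative. Indeed, with $\omega:=D_v\log\pi$ we have $D_vb=\frac12\nn\omega$ and $D_v\pi=\pi(\e^\omega-1)$. Therefore
\[
-\int\varphi\cdot D_vb\;D_v\pi=-\frac12\int\pi\varphi\cdot\nn(\e^\omega-1-\omega)=\frac12\int(\e^\omega-1-\omega)\dv(\pi\varphi).
\]
Now $|\omega-2b\cdot v|\le C\jb x^m\jb v^m|v|^{1+\alpha}$ and $|\e^\omega-1-\omega-\omega^2/2|\le|\omega|^3(1+\e^\omega)$. Moreover, $|\dv(\pi\varphi)|\le C\jb x^m\pi$ and $\pi\e^\omega=\pi(\cdot+v)$. We conclude that
\begin{equation}\label{J2}
J(v,0)+J(-v,0)\simeq\int(b\cdot v)^2\dv(\pi\varphi)-2\int\pi\,(b\cdot v)\,b\cdot(\nn^2w)v .
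\end{equation}
The measure $k\otimes\beta$ is even. After inserting \eqref{J1} into \eqref{I1}, we may thus replace $J(v,0)$ by one half of \eqref{J2}. For $v=z-z'$, the integrals of $v\otimes v$ and $v\otimes z'$ against $k\otimes\beta$ are $-\frac\dd2I_d$ and $\frac\dd2I_d$. Hence $I_1=-\frac\dd4(S-2T)-\dd T+O(\dd^{1+\alpha/2})$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $p:=k*\pi$. Integrating $u-Qu=\dd f_0$ against $p$ gives
\[
\pi^{(\dd)}(f)-\int fp=\frac1\dd\int(Qu-w)\,p-\frac1\dd\int(u-w)\,p .
\]
By \eqref{kid} and $\nn\pi=2\pi b$,
\[
\frac1\dd\int(u-w)\,p=-\frac12\int(\Delta w)(\beta*\pi)=\int\varphi\cdot\beta*(\pi b).
\]
Next, $\E B(x,\xi_0)=\frac32b(x)-\frac12b_\dd(x+\dd b(x))$. Taylor's formula, \eqref{Bb}, \eqref{heat} and Lemma \ref{Lschauder} give
\[
\frac{Qu-w}\dd=\varphi\cdot\Big(\beta*b-\frac\dd2(b\cdot\nn)b_\dd\Big)+\frac\dd2\,b\cdot(\nn^2w)b+O\big(\dd^{1+\alpha/2}\jb x^m\big).
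\]
We have $\int\jb x^m|p-\pi|\le C\dd^{1/2}$ and $|\nn b_\dd|\le C\dd^{(\alpha-1)/2}\jb x^m$. So $p$ may be replaced by $\pi$ in the two terms which carry the factor $\dd/2$. By Lemma \ref{Lquad},
\[
\pi^{(\dd)}(f)-\int fp=I_1-\frac\dd2I_2+\frac\dd2T+O(\dd^{1+\alpha/2})=O(\dd^{1+\alpha/2}).
\]
Together with Lemma \ref{Ljack} and Kantorovich duality, this gives $\W_1(\pi^{(\dd)},\pi)\le C\dd^{1+\alpha/2}$. In view of \eqref{harris}, the theorem holds at grid times.

Let $t=n\dd+s$ with $s\in[0,\dd)$. Take a stationary solution of $\d\bar X_r=b(\bar X_r)\,\d r+\d W_r$. Couple $\bar X_0$ optimally with a copy $X'$ of $X^{(\dd)}_{n\dd}$, independently of $W$ and $\xi_0$. Then $X'+sB(X',\xi_0)+W_s$ has the law of $X^{(\dd)}_t$. For all $x,x'$,
\[
\dd|B(x',\xi)-b(x)|\le|x'-x|+C\dd^{1+\alpha/2}\jb x^m\jb\xi^m .
\]
If $|x'-x|\le\sqrt\dd$, this follows from \eqref{Bb} and $b\in\mathcal C^\alpha$. Otherwise we use \eqref{Bb} at $x$ and the bound $|B(x',\xi)-B(x,\xi)|=\tO(1+|x'-x|)$, which comes from \eqref{glob}. Since also $\E|b(\bar X_r)-b(\bar X_0)|\le Cr^{\alpha/2}$ for $r\le\dd$, comparison with $\bar X_s$ yields
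\[
\W_1\big(\mathscr L_{X^{(\dd)}_t},\pi\big)\le2\W_1\big(\mathscr L_{X^{(\dd)}_{n\dd}},\pi\big)+C\dd^{1+\alpha/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
We test against one high frequency, as is usual in Gaussian deconvolution. Oscillating potentials, which there depend on the step size, are used for Heun's method in \cite{CCLZ}. For small $h>0$, let $k(h)$ be the least integer $k$ with $4^k\ge8h^{-1}\log(1/h)$.

\begin{lemma}\label{Llow}
Let $U$ be given by \eqref{ex}. Assume either that $\alpha\in(0,1)$ and $a_k=2^{-\alpha k}$, or that $\alpha=1$ and $\sum_k2^ka_k\le1$. For all small $h$ and every probability measure $\eta$ on $\R^d$,
\[
\W_1(\eta*\gamma_h,\pi)\ge4^{-k}\big(a_k-C2^{-k(1+\alpha)}\big),\qquad k=k(h).
\]
\end{lemma}

\begin{proof}
Let $p$ be the first marginal of $\pi$. It is even, and $p'(t)=-2\big(t+\sum_ja_j\sin(2^jt)\big)p(t)$. The functions $p'$ and $(tp)'$ are $\alpha$-H\"older under translation in $L^1$. So the Fourier transforms of $p$ and $tp$ are $O(|\theta|^{-1-\alpha})$. Integrating $p'$ against $\sin(2^kt)$ gives
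\[
2^k\hat p(2^k)=2\int t\sin(2^kt)p(t)\,\d t+\sum_ja_j\big(\hat p(2^k-2^j)-\hat p(2^k+2^j)\big)=a_k+O(2^{-k(1+\alpha)}),
\]
because $\hat p(0)=1$ and $|2^k-2^j|\ge2^{k-1}$ for $j\ne k$. The function $2^{-k}\cos(2^kx_1)$ is $1$-Lipschitz, and its integral against $\pi$ is $2^{-k}\hat p(2^k)$. Its integral against $\eta*\gamma_h$ is at most $2^{-k}\e^{-4^kh/2}\le2^{-k}h^4\le C2^{-4k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For $n\ge1$, the last Brownian increment in $X^{(\dd)}_{n\dd}$ is independent of the remaining terms. So the law of $X^{(\dd)}_{n\dd}$ has the form $\eta*\gamma_\dd$. Apply Lemma \ref{Llow} with $h=\dd$.
\end{proof}

\section{Proofs of Theorem \ref{T3} and Theorem \ref{T4}}\label{sec3}

In this section $z=(x,y)$ and $Z_n=(X_n,Y_n)$.

\subsection{Proof of Theorem \ref{T3}}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) Fix $\theta\in\R^d$ with $0<|\theta|\le1$ such that $f(x):=\cos(\theta\cdot x)$ satisfies $\pi(f)\ge1/2$. Let
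\[
G(x,y):=\dd^{-1}\big(f(x+\dd y)-f(x)\big).
\]
Whatever the force is, $G(Z_n)=\dd^{-1}(f(X_{n+1})-f(X_n))$. So the Ces\`aro means of $\E G(Z_n)$ tend to zero. On the other hand, $\pi_\infty(G)=\dd^{-1}(\e^{-\dd^2|\theta|^2/4}-1)\pi(f)\le-c\dd$. Hence
\begin{equation}\label{flux}
\limsup_{n\to\infty}|\E G(Z_n)-\pi_\infty(G)|\ge c\dd .
\end{equation}
Note that $|G|\le|y|$, $|\nn_xG|\le|y|$ and $|\nn_yG|\le1$. For $K\ge1$, write $G=G_1+G_2$ with $G_1:=G\chi(y/K)$. Then $G_1$ is $CK$-Lipschitz. We estimate $G_2$ in two ways.

First, $|G_2|$ is dominated by the $2$-Lipschitz function $(2|y|-K)^+$, whose $\pi_\infty$-integral is at most $C\e^{-K^2/8}$. So \eqref{flux} gives $c\dd\le CK\mathcal E_1+C\e^{-K^2/8}$. The choice $K=4\sqrt{\log(1/\dd)}$ proves the first bound.

Second, $|G_2|+|\nn G_2|\le C|y|\mathbf 1_{\{|y|\ge K\}}\le C|y|^2/K$. Thus $|G_2(z)-G_2(z')|\le C\rho(z,z')/K$, and \eqref{flux} gives
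\[
c\dd\le CK\mathcal E_1+C\mathcal E_\rho/K .
\]
We know that $0<\mathcal E_1\le\mathcal E_\rho$, and may assume $\mathcal E_\rho<\infty$. The choice $K=(\mathcal E_\rho/\mathcal E_1)^{1/2}$ proves the third bound, which implies the second.

(ii) For $n\ge2$, the vector $X_n$ is the sum of $\dd(W_{(n-1)\dd}-W_{(n-2)\dd})$ and an $\mathscr F_{(n-2)\dd}$-measurable vector. Apply Lemma \ref{Llow} with $h=\dd^3$.

(iii) Choose $\dd_j\downarrow0$ such that $\varepsilon(\dd_j)\le4^{-j}$ and the integers $k_j:=k(\dd_j^3)$ increase strictly, with $k_j\ge2j$. In \eqref{ex}, let $a_{k_j}=2^{-j-k_j}$ for $j\ge1$, and let all other $a_k$ vanish. Then $\nn U$ is Lipschitz and $({\bf U}_3)$ holds. For $\dd=\dd_j$ and large $j$, Lemma \ref{Llow} gives
\[
\mathcal E_X(n)\ge8^{-k_j}(2^{-j}-C4^{-j})\ge c2^{-j}r_1(\dd_j)\ge\varepsilon(\dd_j)r_1(\dd_j).
\]
It remains to discard finitely many $j$.
\end{proof}

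\subsection{Proof of Theorem \ref{T4}}
We first choose the position marginal. Sharpening a density before convolving it with a Gaussian is a known device in mixture approximation; see \cite{KRV}.

\begin{lemma}\label{Ldec}
There is a probability density $\nu$ with $|\nu/\bar\pi-1|\le2\dd^{5/4}$ such that $\tilde\nu:=\gamma_{\dd^3}*\nu$ satisfies $\W_1(\tilde\nu,\pi)\le Cr_\alpha(\dd)$.
\end{lemma}

\begin{proof}
Let $N:=\frac15(R/\dd^3)^{1/2}$, and define $\kappa$ by $\hat\kappa(\theta)=\chi(\theta/N)\e^{\dd^3|\theta|^2/2}$. Each derivative of $\hat\kappa(N\theta)=\chi(\theta)\e^{R|\theta|^2/50}$ is $O(\e^{R/10})$. Hence, for every $j$,
\[
|\kappa(v)|\le C_j\dd^{-1/10}N^d\jb{Nv}^{-j}.
\]
In particular $\|\kappa\|_{L^1}\le C\dd^{-1/10}$, and $\kappa$ is negligible on $\{|v|>\dd^{7/5}\}$. In the formula
\[
(\kappa*\pi-\pi)(x)=\int\kappa(v)\big(\pi(x-v)-\pi(x)\big)\,\d v,
\]
the parts with $|v|>\dd^{7/5}$ or $|x|>R$ are therefore negligible. In the remaining part, $\pi(x-v)/\pi(x)=1+\tO(\dd^{7/5})$. So, up to a negligible function, $\kappa*\pi=(1+r)\pi$ with $\sup|r|=\tO(\dd^{13/10})$.

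Let $\nu$ be $(1+r)\bar\pi$, normalized. The normalizing constant is $1+O(\dd^j)$ for every $j$. Thus $|\nu/\bar\pi-1|\le2\dd^{5/4}$, and $\nu-\kappa*\pi$ is negligible. The kernel $\gamma_{\dd^3}*\kappa$ has the Fourier transform $\chi(\theta/N)$. By Lemma \ref{Ljack}, $\W_1(\tilde\nu,\pi)\le CN^{-2-\alpha}\le Cr_\alpha(\dd)$.
\end{proof}

Next we choose the law in phase space. Put
\[
g(x):=\nn\bar U(x),\qquad M(x,y):=\bar\pi(x)\gamma(y),\qquad \psi(y):=\frac{K^{-d}\chi(2y/K)}{\int\chi(2v)\,\d v}.
\]
The probability density $\psi$ is supported in $\{|y|\le K\}$. It is bounded in $C^2$ uniformly in $K$, and $\|\nn\psi\|_{L^1}=C/K$. For functions on $\R^{2d}$, we write
\[
p\approx p'\quad\text{if}\quad p-p'=rM+e,\quad\text{where }\sup|r|=\tO(\dd^{1+\alpha/4})\text{ and $e$ is negligible}.
\]
Two facts will be used without further mention. First, $M$ times any polynomial is negligible outside the box $\{|x|,|y|\le R/2\}$. Second, the restriction on $K$ gives $\gamma(y)\ge c\dd^{\alpha/4}$ for $|y|\le K+1$. So a function of size $\tO(\dd^{1+\alpha/2}\bar\pi(x))$ which vanishes for $|y|>K+1$ is $\approx0$.

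Let
\[
\Psi(x,y):=\big(x+\dd y,\ (1-\dd)y-\dd g(x+\dd y)\big).
\]
This is the deterministic part of one step of \eqref{S2} with the force $-g(x+\dd y)-y$. The image of a density $p$ under $\Psi$ is denoted by $\Psi_\#p$, and $*_y$ denotes convolution in $y$.

\begin{lemma}\label{Ltheta}
There is a signed density $\Theta$ on $\R^{2d}$ such that, with $\Pi:=\gamma_\dd*_y\Theta$, the $x$-marginals of $\Theta$, $\Pi$ and $\Psi_\#\Pi$ are all exactly equal to $\tilde\nu$, and
\begin{equation}\label{expand}
\Pi\approx\bar\pi\Big(\gamma+\frac\dd2\,g\cdot\nn\psi\Big),\qquad
\Psi_\#\Pi\approx\Theta\approx\bar\pi\Big(\gamma_{1/2-\dd}+\frac\dd2\,g\cdot\nn\psi\Big).
\end{equation}
Here $\bar\pi,g$ are evaluated at $x$, and $\gamma,\gamma_{1/2-\dd},\psi$ at $y$.
\end{lemma}

\begin{proof}
(1) \emph{A coupling of $\tilde\nu$ and $\nu$.} We add Gaussian noise and then sample backwards, as in the proximal sampler \cite{LST}, but with two different variances. Let $\nu^*:=\gamma_{\dd^2/4}*\nu$, and consider on $\R^{3d}$ the probability density
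\[
\Lambda(x,v,y):=\tilde\nu(x)\gamma_{1/4-\dd}(v)\,\frac{\nu(x+\dd y)\gamma_{1/4}(y-v)}{\nu^*(x+\dd v)} .
\]
The fraction integrates to $1$ in $y$. So under $\Lambda$, the pair $(x,v)$ has the law $\tilde\nu\otimes\gamma_{1/4-\dd}$, and $x+\dd v$ has the law $\gamma_{\dd^2/4-\dd^3}*\tilde\nu=\nu^*$. Consequently $(x+\dd y,y-v)$ has the law $\nu\otimes\gamma_{1/4}$. Let $\Theta_0:=\int\Lambda\,\d v$. Its images under $x$ and $x+\dd y$ are $\tilde\nu$ and $\nu$.

By \eqref{glob}, for all $x,a\in\R^d$,
\begin{equation}\label{logpi}
\log\bar\pi(x+a)=\log\bar\pi(x)-2g(x)\cdot a+\tO\big(|a|^{1+\alpha}+|a|^2\big).
\end{equation}
Integrating the exponential against a Gaussian gives $\gamma_h*\bar\pi=\bar\pi(1+\tO(\dd^{1+\alpha}))$ for $h\le\dd^2$ and $|x|\le2R$. By Lemma \ref{Ldec}, each of $\nu,\tilde\nu,\nu^*$ thus equals $\bar\pi(1+\tO(\dd^{1+\alpha/4}))$ there. On the region $|x|,|v|,|y-v|\le R$ we obtain
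\[
\Lambda=\bar\pi(x)\gamma_{1/4-\dd}(v)\gamma_{1/4}(y-v)\big(1-2\dd\,g(x)\cdot(y-v)+\tO(\dd^{1+\alpha/4})\big).
\]
The complement of this region contributes a negligible amount, because $x$, $v$ and $y-v$ have uniformly Gaussian tails under $\Lambda$. Integrate in $v$, using $a\gamma_{1/4}(a)=-\frac14\nn\gamma_{1/4}(a)$. This gives
\begin{equation}\label{theta0}
\Theta_0\approx\bar\pi\Big(\gamma_{1/2-\dd}+\frac\dd2\,g\cdot\nn\gamma_{1/2-\dd}\Big)\approx\bar\pi\Big(\gamma_{1/2-\dd}+\frac\dd2\,g\cdot\nn\gamma\Big).
\end{equation}

(2) \emph{Moving the correlation to speeds of order $K$.} Let $\tilde g:=\gamma_{\dd^2}*g$. By \eqref{glob}, $|\tilde g-g|=\tO(\dd^\alpha)$ and $|\nn\tilde g|=\tO(\dd^{\alpha-1})$. Define
\[
H(x,y):=\frac\dd2\,\bar\pi(x)\tilde g(x)\,(\psi-\gamma)(y),\qquad \sigma:=\dv_yH-\dd\dv_xH,\qquad\Theta:=\Theta_0+\sigma .
\]
Since $\int(\psi-\gamma)=0$, we have $\int\sigma(x,y)\,\d y=0$. Since $\sigma(x-\dd y,y)$ is the divergence of $y\mapsto H(x-\dd y,y)$, we also have $\int\sigma(x-\dd y,y)\,\d y=0$. So the images of $\Theta$ under $x$ and $x+\dd y$ are still $\tilde\nu$ and $\nu$. The corresponding images of $\Pi$ are $\tilde\nu$ and $\gamma_{\dd^3}*\nu=\tilde\nu$. This proves the assertion on the marginals.

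The bounds on $\tilde g$ show that $\sigma\approx\frac\dd2\bar\pi\,g\cdot(\nn\psi-\nn\gamma)$. With \eqref{theta0}, this proves the formula for $\Theta$.

(3) \emph{Adding the noise.} Convolution with $\gamma_\dd$ in $y$ preserves the relation $\approx$, because $\gamma_{1/2+\dd}\le2\gamma$ for $|y|\le R$. The difference $\gamma_\dd*\nn\psi-\nn\psi$ is $O(\sqrt\dd)$, and it is negligible on $\{|y|>K+1\}$. The formula for $\Pi$ follows.

(4) \emph{Applying $\Psi$.} The map $\Psi$ is composed of two shears and a dilation in $y$. By Fubini's theorem,
\[
\Psi_\#p(x,y)=(1-\dd)^{-d}p(x-\dd y',y'),\qquad y':=\frac{y+\dd g(x)}{1-\dd}.
\]
We have $|\Psi(z)-z|=\tO(\dd\jb z)$. Hence $\Psi_\#$ preserves negligible functions, and it suffices to compute on the box $|x|,|y|\le R$. There $y'=y+\dd(g+y)+\tO(\dd^2)$, and \eqref{logpi} gives
\[
\frac{\Psi_\#M}M=1+\dd d+2\dd\,g\cdot y-2\dd\,y\cdot(g+y)+\tO(\dd^{1+\alpha})=\frac{\gamma_{1/2-\dd}}{\gamma}+\tO(\dd^{1+\alpha}).
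\]
In particular, $\Psi_\#$ preserves the relation $\approx$. On the same box, $\Psi_\#$ changes the term $\frac\dd2\bar\pi\,g\cdot\nn\psi$ by $\tO(\dd^{1+\alpha}\bar\pi)$, and only for $|y|\le K+1$. This proves the formula for $\Psi_\#\Pi$.
\end{proof}

The densities $\Psi_\#\Pi$ and $\Theta$ have the same $x$-marginal, so one can be turned into the other by changing velocities only. The following variant of the Knothe--Rosenblatt rearrangement does this with a small displacement.

\begin{lemma}\label{Ltrans}
There is $\eta_0>0$ with the following property. Let $f_0,f_1:\R^d\to[\frac12,2]$ be Borel functions with $\int(f_1-f_0)\gamma=0$ and $|f_1-f_0|\le\eta\le\eta_0$. Then some Borel map $\mathcal T$ pushes $f_0\gamma$ to $f_1\gamma$ and satisfies $|\mathcal T(y)-y|\le C\eta$ for all $y$. If $f_0,f_1$ are jointly Borel in $y$ and a parameter, so is $\mathcal T$.
\end{lemma}

\begin{proof}
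Let $f^{(j)}$ be $f_0$ plus the Gaussian average of $f_1-f_0$ over the variables $y_{j+1},\dots,y_d$. Then $f^{(0)}=f_0$, $f^{(d)}=f_1$ and $f^{(j)}\ge1/4$.

Fix a line parallel to the $j$-th axis, and let $\gamma$ now denote the one-dimensional Gaussian factor. On this line, $f^{(j-1)}\gamma$ and $f^{(j)}\gamma$ have the same mass. Their distribution functions $H_0,H_1$ are continuous and strictly increasing, and
\[
|H_0(t)-H_1(t)|\le2\eta\int_{|t|}^\infty\gamma\le\frac{C\eta\,\gamma(t)}{1+|t|}.
\]
On the other hand, $|H_1(t\pm r)-H_1(t)|\ge cr\gamma(t)$ for $0\le r\le(1+|t|)^{-1}$. For small $\eta$, the monotone rearrangement $H_1^{-1}\circ H_0$ therefore moves each point by at most $C\eta$. Applying it on all such lines pushes $f^{(j-1)}\gamma$ to $f^{(j)}\gamma$ on $\R^d$. Compose these $d$ maps. Each of them is given by a formula which is jointly Borel in all variables.
\end{proof}

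\begin{proof}[Proof of Theorem \ref{T4}]
(1) \emph{The force.} By \eqref{expand}, there is a Borel function $f_0:\R^{2d}\to[\frac34,\frac54]$ such that $\Psi_\#\Pi-f_0M$ is negligible. Also $\Theta-\Psi_\#\Pi=rM+e$, where $\sup|r|=\tO(\dd^{1+\alpha/4})$ and $e$ is negligible. Let $\bar r(x):=\int r(x,y)\gamma(y)\,\d y$. Equality of the $x$-marginals gives $\bar r\bar\pi=-\int e\,\d y$, so $\bar rM$ is negligible. Put $f_1:=f_0+r-\bar r$. Then $\Theta-f_1M$ is negligible, and $\int(f_1-f_0)\gamma\,\d y=0$ for every $x$.

Apply Lemma \ref{Ltrans} with $x$ as the parameter. We obtain a Borel map $\mathcal T(x,y)=(x,\mathcal T_x(y))$ which pushes $f_0M$ to $f_1M$ and moves every point by $\tO(\dd^{1+\alpha/4})$. Define $F^{(\dd)}$ by
\[
\big(x+\dd y,\ y+\dd F^{(\dd)}(x,y)\big)=\mathcal T(\Psi(x,y)).
\]
Then \eqref{cons} holds for small $\dd$. Moreover, $\mathcal T_\#\Psi_\#\Pi-\Theta$ is negligible. Let $Q$ be the one-step kernel of the scheme. Since $\Pi Q=\gamma_\dd*_y\mathcal T_\#\Psi_\#\Pi$, we conclude that
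\begin{equation}\label{defect}
\Pi Q-\Pi\quad\text{is negligible}.
\end{equation}

(2) \emph{Ergodicity.} We use the standard Lyapunov function
\[
V(z):=1+\bar U(x)+\frac14\big(|x+y|^2+|y|^2\big).
\]
It satisfies $c\jb z^2\le V\le C\jb z^{\ell+3}$ and $V=\tO(\jb z^2)$. By \eqref{cons} and \eqref{glob},
\[
F^{(\dd)}=-g(x)-y+\tO(\dd^{\alpha/5}\jb z),\qquad \bar U(x+\dd y)=\bar U(x)+\dd\,g(x)\cdot y+\tO(\dd^{1+\alpha}\jb z^2).
\]
Expanding the squares and using $({\bf U}_3)$ for $\bar U$, we get
\[
QV=V-\frac\dd2\big(|y|^2+x\cdot g(x)-d\big)+\tO\big(\dd^{1+\alpha/5}\jb z^2\big)\le(1-c\dd)V+C\dd .
\]
By \eqref{cons}, the force is locally bounded uniformly in $\dd$ and $K$. So Lemma \ref{Lharris} applies. Together with \eqref{defect}, it gives
\begin{equation}\label{final}
\|\mathscr L_{Z_n}-\Pi\|_*\le C\e^{-\lambda_0n\dd}\mu(\jb\cdot^{\ell+3})+C\dd^5 .
\end{equation}

(3) \emph{The three errors.} The $x$-marginal of $\Pi$ is $\tilde\nu$, and $\dd^5\le Cr_\alpha(\dd)$. So \eqref{final} and Lemma \ref{Ldec} give the bound on $\mathcal E_X(n)$.

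By \eqref{expand}, Lemma \ref{Lcut} and $\nn\bar\pi=-2\bar\pi g$,
\[
\Big\|\Pi-\pi_\infty+\frac\dd4\nn\bar\pi(x)\cdot\nn\psi(y)\Big\|_*=\tO(\dd^{1+\alpha/4}),
\]
and the right-hand side is at most $C\dd/K$. For a $1$-Lipschitz $f$ on $\R^{2d}$, integration by parts in $x$ gives
\[
\Big|\iint f\,\nn\bar\pi\cdot\nn\psi\Big|=\Big|\iint\bar\pi\,\nn_xf\cdot\nn\psi\Big|\le\|\nn\psi\|_{L^1}=C/K .
\]
With \eqref{final} and Kantorovich duality, this proves the bound on $\mathcal E_1(n)$. Finally, $\|\nn\bar\pi\cdot\nn\psi\|_*\le CK^2\|\nn\psi\|_{L^1}\le CK$. Hence $\|\mathscr L_{Z_n}-\pi_\infty\|_*\le\tau_n+C\dd K$, and \eqref{comp} gives the bound on $\mathcal E_\rho(n)$.
\end{proof}

\end{document}
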